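# A Hidden Curriculum Gives an Exponential Gain in RL under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) can be intractable even when the policy class contains the optimal policy. We show that a curriculum removes this obstacle in entropy-regularized discounted MDPs. The learner receives an unordered pool of tasks. We assume that some unknown chain of tasks leads in small steps from a known policy to the target, and that the optimal policies on this chain are log-linear. All other tasks are arbitrary. Using resets to visited states, we solve the target in polynomial time, with no dependence on the number of states and no coverage or completeness assumption. The sample bound extends to classes of bounded eluder dimension. The gain is exponential against every algorithm: the target alone can require exponentially many samples, even with a generative model. On some pools, every efficient learner must pass through the stages of the curriculum in order. For tasks with shared dynamics, resets are unnecessary in deterministic systems and cannot be dropped in stochastic ones.

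## 1 Introduction

RL in large state spaces relies on function approximation. The least one can ask of a function class is *realizability*: it should contain the optimal policy or its value function. This is not enough for efficient learning, even for linear classes (Weisz et al., 2021; 2022). Positive results therefore usually add conditions such as Bellman completeness or coverage, which restrict the dynamics.

In practice, a hard task is often trained alongside easier relatives. Li et al. (2023) asked when this is more efficient than solving the hard task directly. Their ROLLIN algorithm follows a curriculum of entropy-regularized tasks and improves the guarantee of tabular policy gradient from exponential to polynomial in the number of states $S$. This compares two guarantees for one method, and tabular MDPs are already polynomially learnable by other methods (Azar et al., 2017). The analysis also needs an initial distribution covering every state, tasks spaced $O(S^{-2})$ apart, and a curriculum supplied in order. The underlying question remains:

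> *Can a pool of related tasks make easy a problem that no algorithm solves efficiently, and can the learner find the useful tasks by itself?*

We answer both parts affirmatively. A policy for a nearby task, together with a simulator, gives an unbiased estimate of the optimal logits of the current task. Learning the current task then becomes a well-specified supervised problem. Our algorithm, RELAY, passes such labels from task to task. It does not need to know which tasks are nearby, because the value of an unsuitable policy can only underestimate the optimal value.

We prove the following for linear classes.

| What the learner has | Cost | Result |
|---|---|---|
| An unordered pool containing a curriculum, and resets | Polynomial | Theorem 4.2 |
| The same pool, online, with shared deterministic dynamics | Polynomial | Corollary 4.3 |
| The target alone, with a generative model | Exponential | Theorem 4.4 |
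| The whole pool, but never queried in curriculum order | Exponential | Theorem 4.4 |
| The ordered curriculum, online, with stochastic dynamics | Exponential | Theorem 4.5 |

## 2 Related Work

**Curricula and multi-task RL.** Besides Li et al. (2023), Xu et al. (2024) show that diverse tasks make myopic exploration efficient under Bellman completeness. They observe that multi-task training can implicitly contain a curriculum. Parashar et al. (2025) analyze easy-to-hard training through approximate policy iteration. To our knowledge, no earlier work shows that every sufficiently smooth realizable curriculum overcomes an information-theoretic lower bound.

**Realizability and regularization.** Linear Bellman completeness permits polynomial-time learning (Fan, 2026). Two results without completeness are closest to ours. Foster et al. (2025) learn *episodic* MDPs with a linear regularized $Q^\star$ using resets. Van der Laan and Kallus (2025) prove convergence of reweighted soft fitted Q-iteration under temperature annealing. They assume that error under a given reference distribution controls uniform error, and they estimate occupancy ratios. Both exploit the smoothness of the regularized Bellman equation, as we do. We need neither a covering distribution nor a known path.

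**Lower bounds.** Theorem 4.4 builds on the bit-flipping game and quadratic potential of Weisz et al. (2022), who note that their construction does not immediately extend to discounting. We make it stationary, give it inverse-polynomial gaps that survive regularization, and chain copies together. Theorem 4.5 uses the leaking transitions of Wang et al. (2021).

**Techniques.** Taking the best of several rollout values is generalized policy improvement (Barreto et al., 2017). Branching representations of nonlinear equations go back to McKean (1975), and Grill et al. (2019) used smoothness for planning in regularized MDPs. Coupling with a virtual policy follows Yin et al. (2022). Halving and certificates come from query learning (Littlestone, 1988; Hellerstein et al., 1996).

## 3 Preliminaries

A *pool* consists of $N$ discounted MDPs, called tasks. They share a countable state space, finite action sets of size at most $A\ge2$, a discount $\gamma\in(0,1)$, and a temperature $\alpha>0$. Their rewards $r_k$ and transitions $P_k$ may differ. Observed rewards have second moment at most $\sigma^2$. Task $N$ is the target and has initial distribution $\rho$. Put
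$$H=(1-\gamma)^{-1},\qquad B=H(\sigma+\alpha\log A).$$

The regularized values are
$$V_k^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^t\big[r_k(s_t,a_t)+\alpha\,\mathrm{Ent}\,\pi(\cdot|s_t)\big],\qquad Q_k^\pi=r_k+\gamma P_kV_k^\pi .$$
Write $V_Q(s)=\alpha\log\sum_a e^{Q(s,a)/\alpha}$. Then $Q_k^\star$ is the unique bounded solution of $Q=r_k+\gamma P_kV_Q$, with $V_k^\star=V_{Q_k^\star}$ and $\pi_k^\star\propto e^{Q_k^\star/\alpha}$. A policy is $\varepsilon$-optimal if $V_N^\star(\rho)-V_N^\pi(\rho)\le\varepsilon$. Two distributions are *$\lambda$-close* if their probabilities agree within a factor $e^\lambda$.

A query $(k,s,a)$ returns an independent sample of the reward and next state. We distinguish three access models:

- With a *generative model*, $s$ is arbitrary.
- With *resets*, $s$ is drawn from $\rho$ or was seen earlier in some task.
- An *online* learner can only continue its trajectory or restart from $\rho$.

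Each state has a default action $a_s$. The optimal *logits* are
$$\ell_k(s,a)=Q_k^\star(s,a)-Q_k^\star(s,a_s)=\alpha\log\frac{\pi_k^\star(a|s)}{\pi_k^\star(a_s|s)} .$$
The learner has features $\phi(s,a)\in\mathcal X$ and a class $\mathcal F$ of real functions on $\mathcal X$. Any function $g$ on $\mathcal X$ defines a policy $\pi_g(a|s)\propto e^{g(\phi(s,a))/\alpha}$.

The *linear class* is $\{x\mapsto\langle\theta,x\rangle:\|\theta\|_2\le R\}$ on the unit ball of $\mathbb R^d$. A linear $Q^\star$ or a log-linear $\pi^\star$ has linear logits, by taking differences of features.

### 3.1 Assumptions

**Assumption 3.1 (Hidden curriculum).** The learner knows a policy $\pi_{\rm init}$. There is an unknown sequence of tasks $k_1,\dots,k_K=N$ such that, with $\pi^\star_{k_0}:=\pi_{\rm init}$,
$$\mathrm{KL}\big(\pi^\star_{k_{i-1}}(\cdot|s)\,\|\,\pi^\star_{k_i}(\cdot|s)\big)\le\eta\le(32H)^{-2}\quad\text{for all } i,s.$$

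For tasks with shared dynamics, $\|Q_k^\star-Q_{k'}^\star\|_\infty\le H\|r_k-r_{k'}\|_\infty$. By Lemma C.2, reward steps of size $\alpha/(32H^2)$ then suffice. This covers the Lipschitz curricula of Li et al., at a spacing that does not depend on $S$, $\mathcal F$ or $\varepsilon$.

**Assumption 3.2 (Realizability on the curriculum).** For each $i\ge1$, some $f_i\in\mathcal F$ satisfies $\|f_i\circ\phi-\ell_{k_i}\|_\infty\le\tau/2$.

The tolerance $\tau$ is specified next.

### 3.2 Prior Tools from Supervised Learning

Fix $\varepsilon\in(0,B]$ and choose
$$0<\tau\le\varepsilon_0\le\min\Big\{\frac{\alpha}{256H},\ \frac14\sqrt{\frac{\alpha\varepsilon}{H}}\Big\},\qquad \lambda_0=\frac{4\varepsilon_0}{\alpha}.$$
We access $\mathcal F$ through two routines, neither of which involves an MDP.

**Definition 3.3.** A *predictor with mistake bound $M$* maintains a function $g$ and updates it on receiving a *correction*, which is a pair $(x,y)$ with $|y-g(x)|>2\tau$. Any sequence of corrections that all satisfy $|y-f(x)|\le\tau$, for a single $f\in\mathcal F$, has length at most $M$.

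A *certifier of size $m$* takes the current $g$ and a finite $Z\subset\mathcal X$. It returns $W\subset Z$ with $|W|\le m$ such that every $f\in\mathcal F$ within $3\tau$ of $g$ on $W$ is within $\varepsilon_0$ of $g$ on $Z$.

We take $M,m$ to be positive integers. Appendix A.3 constructs both routines.

## 4 Theoretical Analysis

### 4.1 RELAY

RELAY keeps a predictor $g_{i,k}$, with policy $\pi_{i,k}$, for each *node* $(i,k)\in[N]^2$. This node represents the guess that task $k$ is step $i$ of the curriculum. It is trained on labels computed from the policies at level $i-1$. Those policies are in turn checked on the states where they were used.

**Algorithm 1: RELAY.** Set $\pi_{0,k}=\pi_{\rm init}$ for all $k$, and $\delta'=\delta/(4N^4Mm)$. Repeat the following round.

1. Run $\pi_{N,N}$ on the target for $\lceil(8B/\varepsilon)\log(1/\delta')\rceil$ trajectories of length $\lceil H\log(8B/\varepsilon)\rceil$. Let $S_N$ be the set of visited states.
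2. For $i=N,\dots,1$:
   - For each $k$, apply the certifier to $g_{i,k}$ and $\{\phi(s,a):s\in S_i,\ a\text{ available at }s\}$.
   - For each returned point $x=\phi(s,a)$, compute $y=\mathrm{LABEL}(s,a)$ in task $k$, using $\pi_{i-1,1},\dots,\pi_{i-1,N}$. Call $(x,y)$ a *violation* at $(i,k)$ if $|y-g_{i,k}(x)|>2\tau$.
   - Let $S_{i-1}$ be the set of states visited by all these calls.
3. Among nodes that have a violation and have received fewer than $M$ corrections, choose one of lowest level and give it one violation as a correction. If there is no such node, return $\pi_{N,N}$.

LABEL first forms an improved policy from the largest rollout value among its $N$ input policies. It then removes the remaining bias by branching rollouts. Appendix A.1 gives the details.

### 4.2 Main Results

Throughout, $\widetilde O$ hides logarithms of the parameters, including inverse failure probabilities.

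**Theorem 4.1 (Labels for the next task).** Fix a task with optimal policy $\pi^\star$ and logits $\ell$. Let $\pi'$ satisfy $\mathrm{KL}(\pi'\|\pi^\star)\le\eta\le(32H)^{-2}$ at every state. Let $\pi_1,\dots,\pi_N$ be any policies, fix $j$, and call a state *good* if $\pi_j$ and $\pi'$ are $\lambda_0$-close there. Without knowing $j$ or $\pi'$, LABEL makes $\widetilde O(NAH^4B^4/(\alpha\tau)^2)$ queries and returns $y$ with
$$\Pr\big(|y-\ell(s,a)|>\tau/2\text{ and all visited states are good}\big)\le\delta' .$$
A simpler variant needs only $\widetilde O(NHB^2/\tau^2)$ queries if
$$\alpha H(2\eta+8\lambda_0^2)\le\tau/4. \tag{1}$$

**Theorem 4.2 (Total complexity of RELAY).** Under Assumptions 3.1 and 3.2, RELAY returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It makes
$$\widetilde O\Big(\frac{N^5MmAH^4B^4}{\alpha^2\tau^2}\Big)$$
queries with resets. Under (1), $\widetilde O(N^5MmHB^2/\tau^2)$ queries suffice.

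**Corollary 4.3.**

1. For the linear class, one can take $\tau=\varepsilon_0/(6d)$, $m=d$ and $M=\lceil R^2/\tau^2\rceil$. The numbers of queries and arithmetic operations are then $\mathrm{poly}(N,d,R,A,H,B,1/\alpha,1/\varepsilon,\log(1/\delta))$. If $\eta$ is a sufficiently small inverse polynomial, the query count depends on $A$ only through $\log A$.
2. If $\mathcal F$ has eluder dimension at most $d_E\ge1$ at scale $\varepsilon_0/4$, one can take $\tau=\varepsilon_0/(24\sqrt{d_E})$, $m=d_E+1$ and $M=1+\lfloor\log_2\mathcal N\rfloor$. Here $\mathcal N$ is the size of a uniform $\tau$-cover of $\mathcal F$.
3. If the tasks share deterministic dynamics and a fixed start state, RELAY can be run online, at the cost of squaring its query count.

The lower bounds use Gaussian reward noise of variance one. They hold even when every $Q_k^\star$ is exactly linear and all transitions are known.

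**Theorem 4.4 (The curriculum is necessary, in order).** For every large $p$ and $1\le L\le p$, there is a random pool satisfying Assumptions 3.1 and 3.2 for a linear class, with $N,d,R,A,H,B,1/\alpha\le\mathrm{poly}(p)$. It contains fixed disjoint sets of tasks, called stages $1,\dots,L$, none of which contains the target.

Say that a run *follows the curriculum* if it queries stage 1, later queries stage 2, and so on up to stage $L$. Every learner making at most $n\ge1$ generative-model queries satisfies
$$\Pr\big(\text{the output is }\tfrac1{20}\text{-optimal and the run does not follow the curriculum}\big)\le n\,e^{-\Omega(p)} .$$
For $L=1$, the tasks share deterministic dynamics and a fixed start state, and their rewards are Lipschitz in a scalar context.

Taking $L=1$ gives the separation. The target alone needs $e^{\Omega(p)}$ queries even with a generative model, while the pool is solved online in $\mathrm{poly}(p)$ time.

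**Theorem 4.5 (Resets are necessary for stochastic dynamics).** For every large $p$, there is a random family of tasks indexed by $t\in[0,p]$ with the following properties. The dynamics are shared, the rewards are $O(1)$-Lipschitz in $t$, each $Q^\star_t$ is linear, and the uniform policy is optimal at $t=0$. Also $\gamma=1/2$ and $d,R,B,\log A,1/\alpha\le\mathrm{poly}(p)$. An online learner with access to all these tasks needs $e^{\Omega(p)}$ steps to find a $\frac14$-optimal policy for task $p$ with probability $1/2$.

With resets, a fine discretization of this family is solved in $\mathrm{poly}(p)$ queries, by Corollary 4.3(1).

### 4.3 Proof Sketch

**Sketch of Theorem 4.1.** Every policy's value is at most $Q^\star$, and a nearby policy's value is close to it. The largest rollout value is therefore a coarse estimate of $Q^\star$, whatever the other policies do. The remaining error satisfies a fixed-point equation whose nonlinear part begins at second order. Sampling its power series gives a branching process that dies out and has bounded variance.

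**Sketch of Theorem 4.2.** Suppose no lower level can be corrected. Then the previous curriculum policy is accurate wherever it was used, so the current labels are accurate. Their accuracy does not depend on the level, and errors do not accumulate.

**Sketch of Theorems 4.4 and 4.5.** We choose a linear $Q$ depending on a secret key and *define* the rewards by $r=Q-\gamma PV_Q$, so that $Q=Q^\star$. We arrange that any fixed query the learner can make gets almost the same reward under almost all keys. To force an order, stage $j$ stores key $j$ in rewards that can be located only with key $j-1$.

## 5 Discussion and Future Work

A smooth chain of realizable tasks can take the place of completeness and coverage, and the chain need only exist within the pool. The learner can also make its own pool by rescaling the target's rewards. This helps whenever the class realizes the optimal policies along the resulting annealing path.

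The results have limits. The polynomial exponents are large, RELAY is not a policy gradient method, and we report no experiments. Both assumptions are uniform over states. Theorem 4.4 uses task-dependent dynamics when $L>1$, and Theorem 4.5 uses exponentially many actions. With resets, the separation relies on the infinite horizon, since backward induction already handles the regularized episodic linear case (Foster et al., 2025). It remains open whether closeness on average along optimal trajectories can replace Assumption 3.1.

## A Proofs of the Main Results

### A.1 Proof of Theorem 4.1

Let $\mathrm{BEST}(s,a)$ estimate each $Q^{\pi_i}(s,a)$ to accuracy $\xi$ and return the largest estimate. By Lemma C.3, this costs $\widetilde O(NHB^2/\xi^2)$ queries.

First suppose that every state is good. Lemmas C.1 and C.2 give
$$0\le Q^\star-Q^{\pi_j}\le\Delta:=\alpha H(2\eta+8\lambda_0^2)\le\frac{\alpha}{256H}.$$
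Also $Q^{\pi_i}\le Q^\star$ for every $i$. So whenever its $N$ estimates are accurate,
$$-\Delta-\xi\le\mathrm{BEST}(s,a)-Q^\star(s,a)\le\xi. \tag{2}$$
Under (1), take $\xi=\tau/8$ and return $\mathrm{BEST}(s,a)-\mathrm{BEST}(s,a_s)$. The error is at most $\Delta+2\xi\le\tau/2$.

In general, take $\xi=\alpha/(256H)$ and define $\hat\pi(\cdot|s)\propto e^{\mathrm{BEST}(s,\cdot)/\alpha}$. Each distribution $\hat\pi(\cdot|s)$ is computed with fresh randomness when first needed and stored for the rest of the call. By (2), it is $1/(64H)$-close to $\pi^\star(\cdot|s)$, except with a probability $\delta''$ of our choice.

LABEL runs the estimator of Lemma B.1 with $\hat\pi$, boosted by Lemma C.3 to accuracy $\tau/2$ and failure probability $\delta'/2$. This outer run is capped at $n_0=\widetilde O(HB^2/\tau^2)$ queries. It needs $\hat\pi$ at no more than $n_0+1$ states, each costing $\widetilde O(NAH^3B^2/\alpha^2)$ queries. This gives the stated cost.

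For correctness, imagine drawing $\hat\pi$ at all states in advance. Let $\hat\pi^\circ$ equal $\hat\pi$ where it is $1/(64H)$-close to $\pi^\star$, and $\pi^\star$ elsewhere. Conditionally on these draws, Lemma B.1 applies to $\hat\pi^\circ$. The outer runs with $\hat\pi$ and $\hat\pi^\circ$ differ with probability at most $(n_0+1)\delta''$, which we make at most $\delta'/2$.

Finally, if some states are not good, replace $\pi_j$ by $\pi'$ at those states. The argument above applies to the modified call. With shared randomness, the original and modified calls coincide whenever the original visits only good states. ∎

### A.2 Proof of Theorem 4.2

Removing loops from the curriculum and then repeating the target, we may assume $K=N$. There are at most $N^2M+1$ rounds, each with at most $N^2m$ label calls. Theorem 4.1 gives the query bounds, and step 1 is of lower order.

In a given round, call $s$ *$i$-good* if $\pi_{i,k_i}$ and $\pi^\star_{k_i}$ are $\lambda_0$-close at $s$. Every state is $0$-good. Each call uses fresh randomness, so by a union bound the following hold in all rounds with probability at least $1-\delta$:

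- **(E1)** Every label call for a node $(i,k_i)$ that visits only $(i-1)$-good states has error at most $\tau/2$.
- **(E2)** If all states of $S_N$ are $N$-good, then a fresh trajectory of step 1 meets a state that is not $N$-good with probability at most $\varepsilon/(8B)$.

Call a label $(x,y)$ at $(i,k_i)$ *valid* if $|y-f_i(x)|\le\tau$. We show by induction over rounds that the nodes $(i,k_i)$ receive only valid corrections.

Fix a round. Let $i^\ast$ be the level corrected in it, with $i^\ast=N+1$ if the algorithm returns. We claim that all states of $S_i$ are $i$-good for every $i<i^\ast$. This holds for $i=0$. Suppose it holds for $i-1$, where $i<i^\ast$.

By (E1) and Assumption 3.2, the labels at $(i,k_i)$ are valid. This node has no violation. If it has received fewer than $M$ corrections, this follows from the choice of $i^\ast$. Otherwise, a violation would be an $(M+1)$-st valid correction, which is impossible.

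Hence $|g_{i,k_i}-f_i|\le3\tau$ on the certificate. The certifier and Assumption 3.2 now give
$$|g_{i,k_i}(\phi(s,a))-\ell_{k_i}(s,a)|\le2\varepsilon_0\quad\text{for all }s\in S_i\text{ and all }a.$$
By Lemma C.2, these states are $i$-good, which proves the claim. If $i^\ast\le N$, the claim and (E1) make the labels at $(i^\ast,k_{i^\ast})$ valid. This completes the induction over rounds.

At termination, all states of $S_N$ are $N$-good. Let $\tilde\pi$ equal $\pi_{N,N}$ on $N$-good states and $\pi_N^\star$ elsewhere. By Lemmas C.1 and C.2, its suboptimality is at most $\alpha H\lambda_0^2/2\le\varepsilon/2$.

Regularized mean rewards are bounded in absolute value by $B/H$. Couple the two policies for the trajectory length $T_0$ of step 1. By (E2), their values differ by at most $2B(\varepsilon/(8B)+\gamma^{T_0})\le\varepsilon/2$. ∎

### A.3 Proof of Corollary 4.3

**Part 1.** Use $g=\langle\theta,\cdot\rangle$, starting from $\theta=0$, with the perceptron update $\theta\leftarrow\theta+\tau\,\mathrm{sign}(y-g(x))\,x$. If $|y-\langle\theta^\star,x\rangle|\le\tau$, then $\mathrm{sign}(y-g(x))\langle\theta^\star-\theta,x\rangle>\tau$. Each correction therefore reduces $\|\theta-\theta^\star\|^2$ by at least $\tau^2$.

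For finite $Z\subset\mathbb R^d$, one can find in polynomial time a subset $W$ of at most $d$ points such that every point of $Z$ is a linear combination of $W$ with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). This is a certificate, since $2d\cdot3\tau=\varepsilon_0$.

Condition (1) holds if also $\varepsilon_0\le\alpha/(6144Hd)$ and $\eta\le\tau/(16\alpha H)$. For the running time, we count evaluations of $\exp$, $\log$, $\phi$ and $\pi_{\rm init}$ as arithmetic operations.

**Part 2.** Keep the cover elements that are within $2\tau$ of every correction so far, and let $g$ be their pointwise median. Each correction removes at least half of them. The element nearest to the true $f$ is never removed.

To certify, start from $W_0=\emptyset$. While some $f,f'\in\mathcal F$ are within $6\tau$ on $W_0$ but differ by more than $\varepsilon_0/4$ at a point of $Z$, add that point. The eluder dimension bounds the length of any sequence in which each point has a pair differing there by more than $\varepsilon_0/4$, with squared differences on earlier points summing to at most $(\varepsilon_0/4)^2$ (Russo and Van Roy, 2013). Since $36\tau^2d_E=(\varepsilon_0/4)^2$, we get $|W_0|\le d_E$.

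If no member of $\mathcal F$ is within $3\tau$ of $g$ on $W_0$, return $W_0$. Otherwise choose such an $f'$ and add a point of $Z$ maximizing $|f'-g|$. Any $f$ within $3\tau$ of $g$ on the resulting set is within $\varepsilon_0/4$ of $f'$ on $Z$. Hence $\max_Z|f'-g|\le\varepsilon_0/4+3\tau$, and $\max_Z|f-g|\le\varepsilon_0$.

**Part 3.** In a run of $n$ queries, every seen state is reached from the start by a known sequence of at most $n$ actions. Replaying it performs the reset. ∎

### A.4 Proof of Theorem 4.4

We use the lock of Appendix B.2, with its $\gamma,\alpha,c_0,G$ and $Q_{w,c}$. Draw independent uniform keys $w_1,\dots,w_L\in\{\pm1\}^p$.

**States.** Let $\chi$ range over the at most $p^4$ multilinear monomials of degree at most four. *Component $j$* consists of one copy of the lock for each pair $(\chi,\pm)$, all with key $w_j$. Add an absorbing state $\bot$ with one action and $Q=0$. The initial state is the start of a fixed copy in component $L$.

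Expand $Q_{w,c_0}(s,a)=\sum_\chi q_\chi(s,a)\chi(w)$. By Parseval's identity and Cauchy–Schwarz, $\sum_\chi|q_\chi|\le2c_0p^2=2/p$. Let $G_j$ be $G$ evaluated at the Hamming distance between $w_j$ and the all-ones vector.

**Tasks.** For $t\in[0,2L]$, we specify $P_t$ and $Q_t$, and set $r_t=Q_t-\gamma P_tV_{Q_t}$. Component $j$ passes through three phases.

1. For $t\le2j-2$, it has the lock's transitions and $Q_t=0$.
2. For $t=2j-2+u$ with $u\in(0,1]$, it has $Q_t=uQ_{w_j,c_0}$. If $j=1$, it keeps the lock's transitions. If $j\ge2$, the pair $(s,a)$ moves with probability $4|q_\chi(s,a)|/\gamma$ to the start of copy $(\chi,\mathrm{sign}\,q_\chi(s,a))$ of component $j-1$. With the remaining probability it moves to $\bot$.
3. For $t>2j-1$, it has the lock's transitions and $Q_t=Q_{w_j,c(t)}$.

In phase 3, the amplitude $c(t)$ is linear between integers, with $c(2j-1)=c_0$. For $j=L$, set $c(2L)=1$. For $j<L$, on copy $(\chi,\pm)$ set
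$$c(2j)=\frac1{2G_j},\qquad c(2j+1)=\frac{1/2\pm\chi(w_{j+1})/4}{G_j},\qquad c(t)=\frac1{2G_j}\ \text{ for }t\ge2j+2 .$$
All amplitudes lie in $[c_0,3/2]$. The target is $t=2L$, and stage $j$ consists of the tasks with $2j-2<t<2j$.

**The assumptions hold.** By Lemma B.2(a), on each copy $Q_t$ is a combination of $F_1$ and $F_2$ with bounded scalar weights. Use their coefficient vectors as features, with a separate block for each copy. The features have bounded norm by Parseval's identity, and the dimension and parameter norm are polynomial in $p$. Neither features nor transitions depend on the keys.

Moreover, $Q_0=0$, and $Q_t$ is bounded and $O(1)$-Lipschitz in $t$. Take as the pool a grid of spacing a small constant times $\alpha/H$. By Lemma C.2, it satisfies Assumption 3.1 with $\pi_{\rm init}$ uniform. For $L=1$, the transitions are deterministic and shared, so the rewards are also Lipschitz.

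**Public rewards.** Except in phase 2 of component 1, define a *public reward* that does not depend on the keys. In phase 1, it is the true reward. In phase 3, it is the function $r_0$ of Lemma B.2. In phase 2, it is $-2\sum_\chi|q_\chi|$.

To check the last choice, suppose $w_{j-1}$ is typical for the lock's start. Then copy $(\chi,\pm)$ of component $j-1$ has start value within $e^{-p}$ of $1/2\pm u\chi(w_j)/4$. Thus $\gamma P_tV_{Q_t}$ is within $e^{-p}$ of $2\sum_\chi|q_\chi|+uQ_{w_j,c_0}$. So the true reward is within $e^{-p}$ of the public one.

**A censored simulator.** Keep a counter $i$, initially $0$. When a query belongs to stage $i+1$, increment $i$ before answering. Answer with the true reward distribution in components $j\le i$ and at $\bot$. In components $j>i$, use the public reward plus noise. Phase 2 of component 1 lies in stage 1, so it is always answered truthfully.

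The rewards of component $j$ depend only on $w_{j-1}$, $w_j$ and, during stage $j+1$ only, $w_{j+1}$. If a query in stage $j+1$ is answered with $i\ge j$, then in fact $i\ge j+1$. Hence the answers use only $w_1,\dots,w_i$. Given the censored transcript, the remaining keys are independent and uniform.

Couple the true and censored runs with the same keys. Except with probability $2Le^{-p/32}$, every key is typical for the lock's start. At a censored phase 3 query, the key is still uniform, so it is typical for the successor state except with probability $2e^{-p/32}$. Outside these events, the two answers are within $e^{-p}$ in total variation. The runs therefore differ with probability at most $(2L+3n)e^{-p/32}$.

A censored run that does not follow the curriculum ends with $i<L$. Then $w_L$ is uniform given the output. By Lemma B.2(c), the output is $\frac1{20}$-optimal with conditional probability $e^{-\Omega(p)}$. ∎

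### A.5 Proof of Theorem 4.5

Put $x(a,b)=\langle a,b\rangle/p$ and $\tilde x(a,b)=x(a,b)\mathbf 1\{a\ne b\}$. Let $C$ be a subgroup of $\{\pm1\}^p$ of size $e^{\Omega(p)}$ on which $|\tilde x|\le1/32$. A random linear code of small constant rate has this property, by Hoeffding's inequality and a union bound.

The states are $\bot$ and pairs $(h,a)\in[p]\times C$, with a fixed start in layer $h=1$. For $h<p$, action $b\in C$ leads to $(h+1,b)$ with probability $1/2$. All other transitions lead to $\bot$, which has one action and $Q=0$.

Draw $w\in C$ uniformly. Set $\alpha=1/(4p)$, let $\beta_h$ be $t-p+h$ clipped to $[0,1]$, and define
$$Q_t((h,a),b)=\beta_h\,x(b,w)+4\beta_{h-1}\,\tilde x(a,b),\qquad r_t=Q_t-\gamma PV_{Q_t}.$$
This $Q_t$ is linear in dimension $p(p+1)$, is Lipschitz in $t$, and vanishes at $t=0$.

Consider a reward in a layer $h<p$. If $\beta_h=0$, then $V_{Q_t}(h+1,b)$ does not depend on $w$, because $C$ is a group. Neither does the reward.

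If $\beta_h>0$, then $\beta_{h+1}=1$. At $(h+1,b)$, action $w$ has value at least $7/8$, and every other action has value at most $5/32$. So $V_{Q_t}(h+1,b)$ is within $e^{-p}$ of $1+4\beta_h\tilde x(b,w)$. For $b\ne w$, the reward is therefore within $e^{-p}$ of $4\beta_{h-1}\tilde x(a,b)-1/4$, which does not depend on $w$.

Compare with a simulator that uses these key-independent rewards, and zero in layer $p$. In $n$ steps there, the learner plays $w$ with probability at most $n/|C|$, and reaches layer $p$ with probability at most $n2^{1-p}$. The two runs thus differ with probability at most $ne^{-\Omega(p)}$.

In the comparison run, the output is independent of $w$. Except with probability $1/|C|$, it gives $w$ probability at most $1/2$ at the start. By the first term of Lemma C.1, its suboptimality in task $p$ is then at least $31/64-\alpha\log|C|>1/4$. ∎

## B Key Lemmas

### B.1 Unbiased Logits from a Nearby Policy

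**Lemma B.1.** Let $\lambda=1/(64H)$, and suppose $\pi$ is $\lambda$-close to $\pi^\star$ at every state. With resets, one can sample an unbiased estimate of $\ell(s,a)$ with variance at most $32\alpha^2\lambda^2$, using $O(HB^2/(\alpha\lambda)^2)$ queries in expectation.

*Proof.* Define
$$u=\frac{Q^\star-V^\pi}{\alpha}-\log\pi,\qquad b=\frac{Q^\pi-V^\pi}{\alpha}-\log\pi,\qquad \Psi(s)=\mathrm{KL}\big(\pi(\cdot|s)\|\pi^\star(\cdot|s)\big).$$
By Lemmas C.1 and C.2, both $(V^\star-V^\pi)/\alpha$ and $(Q^\star-Q^\pi)/\alpha$ lie in $[0,H\lambda^2/2]=[0,\lambda/128]$. Since $u=\log(\pi^\star/\pi)+(V^\star-V^\pi)/\alpha$, we get $|u|,|b|\le1.01\lambda$.

Draw $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$, and run $\pi$ from $(s,a)$ until time $T$. Lemma C.1 gives
$$u(s,a)=b(s,a)+H\,\mathbb E\big[\mathbf 1\{T\ge1\}\Psi(s_T)\big]. \tag{3}$$

Next, $\Psi=\log\mathbb E_\pi e^u-\mathbb E_\pi u$, where the expectations are over one action. Expanding the exponential and the logarithm gives
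$$\Psi=\sum_{\mathbf j}\omega_{\mathbf j}\prod_{l=1}^{i}\mathbb E_\pi[u^{j_l}],\qquad \omega_{\mathbf j}=\frac{(-1)^{i-1}}{i\,j_1!\cdots j_i!}. \tag{4}$$
The sum runs over tuples $\mathbf j=(j_1,\dots,j_i)$ of positive integers with total $|\mathbf j|\ge2$, since the term of total one cancels. There are $2^{n-1}$ tuples of total $n$, and $|\omega_{\mathbf j}|\le1$, so the series converges absolutely.

Define a recursive sampler $X(s,a)$:

1. Compute an unbiased estimate $\hat b$ of $b(s,a)$ with variance at most $\lambda^2$. By Lemma C.3, $O(B^2/(\alpha\lambda)^2)$ rollouts suffice.
2. Select at most one tuple, giving $\mathbf j$ probability $4^{-|\mathbf j|}$. These probabilities sum to $1/4$. Also draw $T$ and $s_T$. If no tuple is selected or $T=0$, return $\hat b$.
3. Draw independent $a_1,\dots,a_i\sim\pi(\cdot|s_T)$. For each $l$, make $j_l$ independent calls to $X(s_T,a_l)$. Return $\hat b+H4^{|\mathbf j|}\omega_{\mathbf j}\Pi$, where $\Pi$ is the product of all their outputs.

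A call has at most $\sum_{n\ge2}n2^{n-1}4^{-n}=3/4$ children in expectation. So the recursion is almost surely finite, with at most four calls in expectation. This proves the cost bound.

Let $X_h$ be the sampler in which calls at depth $h$ return the exact value of $u$. We show by induction that $\mathbb EX_h=u$ and $\|X_h\|_{L^2}\le4\lambda$ at every pair. This holds for $h=0$.

For the inductive step, conditional independence and (3)–(4) give the mean. We have $\|\hat b\|_{L^2}\le2\lambda$. The added term has second moment at most
$$H^2\sum_{n\ge2}2^{n-1}4^n(4\lambda)^{2n}\le H^2(128\lambda^2)^2=(2\lambda)^2 .$$
The triangle inequality completes the induction.

With shared randomness, $X_h\to X$ almost surely. The $L^2$ bound gives uniform integrability, so $\mathbb EX=u$. Fatou's lemma gives $\mathbb EX^2\le16\lambda^2$. Using two independent calls, return
$$\alpha\big[X(s,a)-X(s,a_s)+\log\pi(a|s)-\log\pi(a_s|s)\big].\qquad∎$$

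### B.2 A Lock with Linear Optimal Values

Let $p$ be large, and set
$$\gamma=1-\frac1{8p},\quad c_0=p^{-3},\quad \kappa=\frac{c_0}{256p^2},\quad \alpha=\frac\kappa p,\quad G(x)=\frac{1+(1-x/p)^2}{2}.$$
On the integers $0,\dots,p$, the function $G$ decreases from $1$ to $1/2$, by at least $1/(2p^2)$ per step. Also $G(p/4)=25/32<\gamma^{p+2}$.

**Dynamics.** An *open* state $(v,J,z)$ consists of a word $v\in\{\pm1\}^p$, a list $J$ of distinct indices in $[p]$, and a scale $z>0$. A *waiting* state is a pair $(v,z)$. The start is $s_0=(\mathbf 1,\emptyset,1)$, and we keep only the states reachable from it. All transitions are deterministic.

- At an open state, action $i\notin J$ appends $i$ and leads to $(v,J+i,z/\gamma)$.
- If $|J|\ge p/4$, the action *stop* is also available. It leads to $(v^J,zG(|J|)/\gamma)$, where $v^J$ is $v$ with the coordinates in $J$ flipped.
- A waiting state has one action. It leads to $(v,z/\gamma)$ if $z/\gamma<1$, and to $(v,\emptyset,z/\gamma)$ otherwise.

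By induction, waiting states have $z<1$, and open states have $1\le z<\gamma^{-(p+1)}<32/25$.

**Values.** Fix a key $w\in\{\pm1\}^p$ and an amplitude $c\in[c_0,3/2]$. At a state with word $v$, let $D=\{i:v_i\ne w_i\}$. Write $\mathrm{inv}(J)$ for the number of inversions of $J$, and put
$$U(J)=c\,G(|J|)\,G(|J\triangle D|)-\kappa\,\mathrm{inv}(J).$$
The *completion* of $J$ appends the elements of $D\setminus J$ in increasing order. Its $U$-value is
$$\Phi(J)=c\,G(|J\cup D|)\,G(|J\setminus D|)-\kappa\,\mathrm{inv}(J)-\kappa\,\#\{(i,j)\in J\times(D\setminus J):j<i\}.$$

At open states, define
$$Q_{w,c}(s,i)=z\Phi(J+i),\qquad Q_{w,c}(s,\text{stop})=zU(J),\qquad \bar V(s)=z\Phi(J).$$
At waiting states, define $Q_{w,c}=\bar V=zcG(|D|)$. The rewards are $r=Q_{w,c}-\gamma PV_{Q_{w,c}}$.

Call $w$ *typical* for an open state if $|D|\ge p/4$ and, in case $|J|\ge p/4$, also $|J\cap D|\ge p/16$. Every key is typical for a waiting state.

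**Lemma B.2.**

(a) $Q_{w,c}=cF_1+F_2$, where at each $(s,a)$ the $F_i$ are polynomials in $w$ of degree at most four, bounded by $2$ and independent of $c$. Also $|Q_{w,c}|\le2c$.

(b) A uniform key is typical for any fixed state except with probability $2e^{-p/32}$. If $w$ is typical for $s$, then $|V_{Q_{w,c}}(s)-\bar V(s)|\le e^{-p}$. If it is typical for the successor of $(s,a)$, then $|r(s,a)-r_0(s,a)|\le e^{-p}$, for a function $r_0$ independent of $w$ and $c$.

(c) For $c=1$, any fixed policy is $\frac1{20}$-optimal from $s_0$ for at most an $e^{-\Omega(p)}$ fraction of keys.

*Proof.* (a) Every cardinality in the formulas for $U$ and $\Phi$ is affine in $w$, and $G$ is quadratic. The bounds follow from $z<32/25$ and $\kappa p^2\le c/256$.

(b) By Hoeffding's inequality, the two typicality conditions fail with probabilities at most $e^{-p/8}$ and $e^{-p/32}$.

Fix an open state and a typical key. If $D\setminus J\ne\emptyset$, appending its least element preserves $\Phi$. Otherwise $|J|\ge|D|\ge p/4$, so stopping is allowed and $U(J)=\Phi(J)$. Thus some action has value $\bar V(s)$. This step uses only $|D|\ge p/4$. We show that every other action loses at least $\kappa$.

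- Appending another element of $D\setminus J$ adds an inversion to the completion and leaves both $G$ factors unchanged.
- Appending $i\notin D$ raises both $|J\cup D|$ and $|J\setminus D|$ by one, and removes no inversion. It loses at least $c/(4p^2)\ge\kappa$.
- Consider stopping when $j=|D\setminus J|\ge1$. Put $n=|J|$, $e=|J\setminus D|$, $X=1-n/p$, $Y=1-e/p$ and $y=j/p$. Direct expansion gives
$$4\big[G(n+j)G(e)-G(n)G(e+j)\big]=y(Y-X)\big[y(X+Y)+2(1-XY)\big].$$
Here $Y-X=|J\cap D|/p\ge1/16$ and $XY\le3/4$, so the right side is at least $y/32$. Hence $\Phi(J)-U(J)\ge cj/(128p)-\kappa pj\ge\kappa$.

Since $z\ge1$, we obtain $0\le V_{Q_{w,c}}(s)-\bar V(s)\le\alpha pe^{-\kappa/\alpha}\le e^{-p}$. At waiting states the difference is zero.

Finally, let $s'$ be the successor of $(s,a)$, and set $r_0(s,a)=Q_{w,c}(s,a)-\gamma\bar V(s')$. Stopping replaces $D$ by $J\triangle D$, and $\Phi(\emptyset)=cG(|D|)$. So $r_0=-z\kappa\,\mathrm{inv}(J)$ for stop, and $r_0=0$ for every other action.

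(c) Run the policy from $s_0$, and let $J$ be its list at the first stop. The law of $J$ does not depend on $w$. In Lemma C.1, keep only the terms up to that stop, and use $\alpha\mathrm{KL}=\mathbb E_\pi[V^\star-Q^\star]-\alpha\,\mathrm{Ent}\,\pi$.

At these states, $z=\gamma^{-t}$. If $|D|\ge p/4$, then $V^\star\ge\bar V$ there. The sum telescopes to give
$$V^\star(s_0)-V^\pi(s_0)\ge G(|D|)-\mathbb E\,U(J)-\alpha(p+1)\log(p+1).$$

For uniform $w$ and fixed $J$, both $|D|$ and $|J\triangle D|$ are $\mathrm{Bin}(p,1/2)$. By Hoeffding's and Markov's inequalities, all but an $e^{-\Omega(p)}$ fraction of keys satisfy
$$p/4\le|D|\le17p/32,\qquad \Pr_J\big(|J\triangle D|<15p/32\big)\le0.01 .$$
For these keys, $G(|D|)\ge0.609$ and $\mathbb E\,U(J)\le\frac{25}{32}G(15p/32)+0.01\le0.511$. The suboptimality exceeds $1/20$ for large $p$. ∎

## C Supporting Lemmas

**Lemma C.1 (Soft suboptimality; Mei et al., 2020).** For every policy,
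$$V^\star(s)-V^\pi(s)=\alpha\,\mathbb E^\pi\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\|\pi^\star(\cdot|s_t)\big).$$
The same formula, started from $(s,a)$ and summed over $t\ge1$, gives $Q^\star(s,a)-Q^\pi(s,a)$.

*Proof.* At each state, $V^\star=\mathbb E_\pi[Q^\star-\alpha\log\pi]+\alpha\mathrm{KL}(\pi\|\pi^\star)$. Subtract $V^\pi=\mathbb E_\pi[Q^\pi-\alpha\log\pi]$, and iterate using $Q^\star-Q^\pi=\gamma P(V^\star-V^\pi)$. ∎

**Lemma C.2 (Nearby distributions).**

1. If $\|q-q'\|_\infty\le\xi$, then the softmax distributions of $q$ and $q'$ are $2\xi$-close and have KL divergence at most $\xi^2/2$. In particular, $\lambda$-close distributions have KL divergence at most $\lambda^2/2$.
2. If $\tilde\mu$ and $\mu$ are $\lambda$-close with $\lambda\le1/4$, and $\nu$ has full support, then $\mathrm{KL}(\tilde\mu\|\nu)\le2\,\mathrm{KL}(\mu\|\nu)+8\lambda^2$.

*Proof.* For part 1, the log-normalizers differ by at most $\xi$. The divergence equals $\log\mathbb Ee^{q'-q}-\mathbb E(q'-q)$ under the softmax of $q$, so Hoeffding's lemma applies.

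For part 2, put $v=\tilde\mu/\mu-1$ and $t=\log(\mu/\nu)$ on the support of $\mu$. Then $|v|\le2\lambda$ and
$$\mathrm{KL}(\tilde\mu\|\nu)=\mathrm{KL}(\tilde\mu\|\mu)+\mathrm{KL}(\mu\|\nu)+\mathbb E_\mu[vt].$$
The first term is at most $\mathbb E_\mu v^2$. The minimum of $(1-v)t-1+e^{-t}$ over $t$ is $-(1-v)\log(1-v)-v\ge-v^2$. Hence $vt\le t-1+e^{-t}+v^2$, and the last term is at most $\mathrm{KL}(\mu\|\nu)+\mathbb E_\mu v^2$. ∎

**Lemma C.3 (Rollouts and boosting).** Both $V^\pi(s)$ and $Q^\pi(s,a)$ have unbiased estimators with second moment at most $B^2$ and expected cost $H$. Any sampler with variance at most $v$ and expected cost at most $C$ yields a $\xi$-accurate estimate of its mean with probability $1-\delta$, at worst-case cost $O(C(1+v/\xi^2)\log(2/\delta))$.

*Proof.* Draw $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$ and run $\pi$. Return $H$ times the sum of the observed reward at time $T$ and $\alpha\,\mathrm{Ent}\,\pi(\cdot|s_T)$. For $Q^\pi$, force the first action and omit the entropy term when $T=0$.

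For the second claim, average $n=\lceil8v/\xi^2\rceil$ samples, aborting with output $0$ if the cost would exceed $8nC$. By Chebyshev's and Markov's inequalities, this fails with probability at most $1/4$. Take the median of $O(\log(2/\delta))$ independent repetitions. ∎
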